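# Squaring the Monte Carlo Rate of Neural Networks: Random Features, Analyticity and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with $N$ sampled units has squared error $O(1/N)$ in every dimension $d$. Faster rates are known, but their constants or exponents deteriorate with $d$. We determine when this Monte Carlo rate can be beaten without such a loss, for arbitrary input distributions on the unit ball.

1. Suppose the weights have norm at most $W$ and the activation is analytic in a strip of half-width $\rho>W$. Sampling $N$ units independently and refitting the outer layer gives squared error $O(\log N/N^2)$. The constant does not depend on the dimension, the data or the sampling distribution.
2. The threshold is sharp. The best exponent $\beta$ attainable with constants polynomial in $d$ satisfies $1+\min(1,\rho/W)\le\beta\le\min(2,1+1.8\rho/W)$, and $\beta=2$ if and only if $W\le\rho$. The error lower bounds hold against two-layer networks with arbitrary activations and weights.
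3. Faster rates have an exact price. For $a>1$, the best constant over all activations in the bound $C(a,d)/N^{a+1}$ of Bresler and Nagaraj is $\exp\big(\Theta(d^{(a-1)/(a+1)})\big)$. For $a=1$ it is independent of $d$.
4. For a class of analytic targets, every smooth non-polynomial activation attains *uniform* error $O(1/N)$ in every dimension, and no depth does better. Plain ReLUs attain squared error $O(N^{-7/4})$.

## 1 Introduction

The standard explanation of why neural networks can avoid the curse of dimension is a sampling argument. If $f$ is an average of bounded units, then $N$ of them, drawn at random, approximate it with squared error $O(1/N)$. This underlies the theorem of Barron [3] and the random features model of Rahimi and Recht [19].

Bresler and Nagaraj [4] showed that sampling can be iterated, with each group of units correcting the error of the previous ones. They obtain squared error $C(a,d)/N^{a+1}$ for functions with $\Theta(ad)$ derivatives, and their constant is not controlled as $d$ grows. We ask how much of this gain survives in high dimension. The answer is that one correction is free, that it requires analyticity, and that a second correction is never free.

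**Random Features.** Stratification and smoothness improve the Monte Carlo exponent from $1$ to $1+c/d$, with $c$ depending on the smoothness [16, 12, 22]. For analytic targets the error is exponentially small in $N^{1/d}$ [17]. These gains disappear as $d$ grows. Dimension-independent bounds through explicit integral representations are studied in [13]. Bach [2] and Rudi and Rosasco [20] obtain faster rates for random features from assumptions on eigenvalues and leverage scores, which depend on the data.

The closest result is due to Karnin and Liberty [11], following work of Phillips and Tai [18]. They select units by discrepancy minimization and obtain uniform error $O(\sqrt d/N)$ when the Taylor series of the activation converges on the whole range of inner products. Theorem 1 removes the dimension from the mean squared error. It uses ordinary independent sampling, and it gives a gain for weights of any fixed size.

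**The Role of the Activation.** Theorem 2 is a converse. For targets that are averages of bounded-weight units, the Monte Carlo exponent can be beaten with constants polynomial in $d$ exactly when the activation is analytic in a strip. It can be doubled exactly when the weights do not exceed the half-width of that strip. For $\tanh$, the transition occurs at weight norm $\pi/2$. We know of no earlier characterization of this kind.

**Representation of Smooth Functions.** Theorem 3 finds the order of $\log C(a,d)$ for the function class of [4]. That work also argues that highly smooth functions do not need depth. Theorem 4 proves a dimension-free form of this statement: on a class of analytic functions, two-layer networks are optimal among networks of all depths.

### 1.1 A Corrective Mechanism Without Dimension

Split the sampled units into two groups. The second group forms the usual Monte Carlo estimate. The first removes the part of the error that lies in its own span. The remaining squared error is of order $1/N$ times the mean squared distance from a fresh unit to that span.

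We show that this distance is small in every dimension. Nothing needs to cover the space of weights. Instead, analytic units are bounded vectors in a Hilbert space whose embedding into $L^2$ is Hilbert–Schmidt, and so any $N$ of them span a small volume.

**Overview of Proof Strategy.**

1. We split the activation into frequency windows. The low frequencies give the Hilbert space part, and the high frequencies are uniformly small.
2. A determinant bound limits how many units in a sequence can be far from the span of their predecessors. This gives the upper bounds.
3. For the lower bounds, we find spherical harmonics that are far from all sums of $N$ ridge functions, following Maiorov [15].
4. A fast rate then bounds the spherical harmonic coefficients of the activation in *every* dimension. Taking the dimension proportional to a given frequency turns these bounds into exponential decay of the frequency windows, which is analyticity.

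### 1.2 Analytic Activations

Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz. Let $\rho=\rho(\sigma)$ be the supremum of the $r>0$ such that $\sigma$ extends holomorphically, with bounded derivative, to $\{|\mathrm{Im}\,z|<r\}$. We set $\rho=0$ if there is no such $r$.

| Activation | $\rho$ |
|---|---|
| ReLU, ELU, the smoothed ReLUs of [4] | $0$ |
| $\tanh$ | $\pi/2$ |
| logistic, softplus, SiLU | $\pi$ |
| GELU, erf, cosine | $\infty$ |

A *unit* is a function $g_{w,b}(x)=\sigma(\langle w,x\rangle+b)-\sigma(b)$. The subtracted constant only changes the output bias. The class $\mathcal F_d(\sigma,W)$ consists of the functions $\int g_{w,b}\,d\mu(w,b)$, where $\mu$ is a signed measure of total variation $|\mu|\le1$ on $\{\|w\|\le W,\ b\in\mathbb R\}$. Equivalently,
$$f=\mathbb E_{(w,b)\sim\pi}\big[\alpha(w,b)\,g_{w,b}\big],\qquad|\alpha|\le1,\tag{1}$$
for some probability measure $\pi$ on that set.

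### 1.3 Preliminaries and Notation

Inputs lie in the Euclidean unit ball $B_d\subset\mathbb R^d$, and $\zeta$ denotes a probability measure on $B_d$. Networks may have an output bias. We write $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm and $\|\cdot\|_*$ for the nuclear norm.

Let $\mathcal R_N$ be the set of sums $\sum_{j\le N}\phi_j(\langle v_j,x\rangle)$ with arbitrary vectors $v_j$ and locally bounded Borel functions $\phi_j$. It contains the two-layer networks with $N$ units, whatever their activations and weights. For a class $\mathcal F$ of functions on $B_d$, put
$$\mathcal E_N(\mathcal F)=\sup_\zeta\ \sup_{f\in\mathcal F}\ \inf_{\hat f\in\mathcal R_N}\int(f-\hat f)^2\,d\zeta .$$

### 1.4 Random Features Model and Training

Draw $(w_j,b_j)$, $j\le N$, independently from $\pi$. The trained network is $\hat f=\sum_jc_jg_{w_j,b_j}$, where $c$ minimizes
$$\int\Big(f-\sum_{j=1}^Nc_jg_{w_j,b_j}\Big)^2d\zeta+\lambda\|c\|^2 .\tag{2}$$
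The objective is smooth and strongly convex, so gradient descent on the outer layer converges to its minimizer. The procedure does not use $\alpha$.

### 1.5 Organization

Section 2 proves the random features theorem. Section 3 states the threshold and the representation results. Appendix A gives the tools for the lower bounds, and Appendix B proves the theorems of Section 3.

## 2 Random Features

**Theorem 1.** *Let $W>0$, $0<\theta\le1$ and $\theta W<\rho(\sigma)$. There is a constant $C=C(\sigma,W,\theta)$ such that the following holds for all $d,\zeta,\pi$, all $f$ of the form (1) and all $N\ge2$. The minimizer of (2) with $\lambda=N^{-\theta}\log N$ satisfies*
$$\mathbb E\int(f-\hat f)^2d\zeta\le\frac{C\log N}{N^{1+\theta}},\qquad\mathbb E\Big(\sum_j|c_j|\Big)^2\le C .$$
*Moreover, some combination of $N$ units from the support of $\pi$ has squared error at most $C/N^{1+\theta}$.*

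The proof has five steps.

**Step 1: Frequency windows.** For $m\in C_c^\infty(\mathbb R)$, let $m(D)$ be the convolution operator with $m(D)e^{i\xi t}=m(\xi)e^{i\xi t}$, and let $\check m$ be its kernel. Fix a real even $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\xi-j)=1$. Put
$$u_j=\chi(D-j)\sigma' .$$
Then $u_{-j}=\overline{u_j}$ on $\mathbb R$, and $\sum_ju_j=\sigma'$ as distributions. Each $u_j$ is bounded on $\mathbb R$ and entire of exponential type at most $|j|+1$. Bernstein's inequalities give
$$\|u_j^{(k)}\|_\infty\le(|j|+1)^k\|u_j\|_\infty,\qquad|u_j(z)|\le e^{(|j|+1)|\mathrm{Im}\,z|}\|u_j\|_\infty .\tag{3}$$

**Lemma 1.** *Let $r>0$. If $r<\rho$, then $\|u_j\|_\infty=O(e^{-r|j|})$. If $\|u_j\|_\infty=O(e^{-r|j|})$, then $r\le\rho$.*

*Proof.* We have $u_j(t)=\int\sigma'(t-s)e^{ijs}\check\chi(s)\,ds$. The function $\check\chi$ is entire and decays rapidly in horizontal strips. Moving the contour to $\mathrm{Im}\,s=r\,\mathrm{sgn}(j)$ gives the first claim. For the second, (3) shows that $\sum_ju_j$ converges uniformly to a bounded holomorphic function on every strip of half-width less than $r$. ∎

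**Step 2: One feature map for all units.** Call a set $\mathcal D\subset L^2(\zeta)$ *$(A,\delta)$-flat* if there are a Hilbert space $H$ and an operator $S:H\to L^2(\zeta)$ with $\|S\|_F\le1$ such that every $g\in\mathcal D$ is within $\delta$ of some $Sz$ with $\|z\|\le A$. Flatness is preserved by orthogonal projections, and by multiplying the elements of $\mathcal D$ by scalars in $[-1,1]$.

The next lemma uses the power series feature map familiar from [21, 25].

**Lemma 2.** *Let $a_k\ge0$ and $A=\sum_ka_k<\infty$. The functions $\sum_kc_k\langle v,x\rangle^k$ with $\|v\|\le1$ and $|c_k|\le a_k$ form an $(A,0)$-flat set.*

*Proof.* Omit the indices with $a_k=0$. Let $\Phi(x)=(\sqrt{a_k/A}\,x^{\otimes k})_k$ and $Sz=\langle z,\Phi(\cdot)\rangle$. Then $\|S\|_F^2=\int\|\Phi\|^2d\zeta\le1$. The given function is $Sz$ for $z=(c_k\sqrt{A/a_k}\,v^{\otimes k})_k$, and $\|z\|\le A$. ∎

Let $\sigma_T$ be a real primitive of $\sum_{|j|\le T}u_j$. Expand $\sigma_T(b+\langle w,x\rangle)-\sigma_T(b)$ in powers of $\langle w/W,x\rangle$. By (3), the $k$-th coefficient has modulus at most $\sum_{|j|\le T}\|u_j\|_\infty(W(|j|+1))^k/k!$. Hence the units with $\|w\|\le W$ form an $(A,\delta)$-flat set with
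$$A=\sum_{|j|\le T}e^{W(|j|+1)}\|u_j\|_\infty,\qquad\delta=W\sum_{|j|>T}\|u_j\|_\infty .$$
If $\theta=1$, take $T=\infty$ and apply Lemma 1 with $W<r<\rho$. If $\theta<1$, take $T=(\log N)/(2W)$ and $r=\theta W$. In both cases
$$A\le CN^{(1-\theta)/2},\qquad\delta\le CN^{-\theta/2}.\tag{4}$$

**Step 3: Units span a small volume.**

**Lemma 3.** *Let $G$ be the Gram matrix of elements $g_1,\dots,g_j$ of an $(A,\delta)$-flat set. For every $\lambda\ge0$,*
$$\det(G+\lambda I)^{1/(2j)}\le A/\sqrt j+\delta+\sqrt\lambda .$$

*Proof.* The operator with columns $g_1,\dots,g_j$ equals $SZ+E$, where the columns of $Z$ have norm at most $A$ and those of $E$ have norm at most $\delta$. Its singular values $s_i$ therefore satisfy
$$\sum_is_i\le\|S\|_F\|Z\|_F+\|E\|_*\le A\sqrt j+j\delta .$$
Since $\det(G+\lambda I)^{1/2}\le\prod_i(s_i+\sqrt\lambda)$, the inequality of arithmetic and geometric means finishes the proof. ∎

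**Step 4: Correction.** Let $g_i=\alpha(w_i,b_i)g_{w_i,b_i}$. These are independent and identically distributed with mean $f$. Put
$$\tilde g_i=(g_i,\sqrt\lambda\,e_i)\in L^2(\zeta)\oplus\mathbb R^N,$$
and let $\Delta_i$ be the distance from $\tilde g_i$ to the span of its predecessors. Set $n=\lfloor N/2\rfloor$.

For any set $I$ of $j$ indices, $\prod_{i\in I}\Delta_i$ is at most the volume spanned by $(\tilde g_i)_{i\in I}$. By Lemma 3, the $j$-th largest of $\Delta_1,\dots,\Delta_n$ is therefore at most $A/\sqrt j+\delta+\sqrt\lambda$.

The sequence $\mathbb E\Delta_i^2$ is nonincreasing, because the distance from $\tilde g_{i+1}$ to the span of $\tilde g_2,\dots,\tilde g_i$ has the law of $\Delta_i$. Using (4),
$$\mathbb E\Delta_{n+1}^2\le\frac1n\sum_{j=1}^n\Big(\frac A{\sqrt j}+\delta+\sqrt\lambda\Big)^2\le3\Big(\frac{A^2\log(en)}n+\delta^2+\lambda\Big)\le C\lambda .$$

Let $P$ project onto the orthogonal complement of $\tilde g_1,\dots,\tilde g_n$, and let $\mathcal L$ be the minimum of (2). Since $|\alpha|\le1$, the value $\mathcal L$ is at most the squared distance from $(f,0)$ to the span of all the $\tilde g_i$. Thus
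$$\mathcal L\le\Big\|\frac1n\sum_{i=n+1}^{2n}P\big(\tilde g_i-(f,0)\big)\Big\|^2=\Big\|\frac1n\sum_{i=n+1}^{2n}P(g_i-f,0)\Big\|^2+\frac\lambda n .$$
Given the first $n$ units, the terms of the last sum are independent and centered. Hence
$$\mathbb E\mathcal L\le\frac{\mathbb E\|P(g_{n+1},0)\|^2+\lambda}n=\frac{\mathbb E\Delta_{n+1}^2}n\le\frac{C\lambda}N .$$
The squared error is at most $\mathcal L$, and $(\sum_j|c_j|)^2\le N\mathcal L/\lambda$. This proves the two displayed bounds of the theorem.

**Step 5: Greedy selection.** The last assertion follows from (4) and the next lemma. Its recursion is the one used for the orthogonal greedy algorithm in [23, 14]. Volume bounds for greedy selection also appear in [6].

**Lemma 4.** *If $f$ is the mean of a distribution on an $(A,\delta)$-flat set $\mathcal D$, then $f$ is within $A/N+\delta/\sqrt N$ of the span of $N$ elements of $\mathcal D$.*

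*Proof.* Let $r_i$ be the component of $f$ orthogonal to $g_1,\dots,g_i$, and stop if $r_i=0$. Since $\langle r_i,f\rangle=\|r_i\|^2$, we can choose $g_{i+1}\in\mathcal D$ with $\langle r_i,g_{i+1}\rangle\ge\|r_i\|^2$. Let $\Delta_{i+1}>0$ be its distance to the previous span. Then
$$\|r_{i+1}\|^2\le\|r_i\|^2\big(1-\|r_i\|^2/\Delta_{i+1}^2\big),$$
so $\|r_{i+1}\|^{-2}\ge\|r_i\|^{-2}+\Delta_{i+1}^{-2}$. By Lemma 3 with $\lambda=0$,
$$\|r_N\|^{-2}\ge N\Big(\prod_i\Delta_i\Big)^{-2/N}\ge N\big(A/\sqrt N+\delta\big)^{-2}.\qquad∎$$

Theorem 1 also gives a guarantee for learning from noisy samples.

**Corollary 1.** *Let $W<\rho(\sigma)$. Suppose we observe $n\ge2$ independent pairs $(x,y)$ with $x\sim\zeta$, $|y|\le B$ and $\mathbb E[y\mid x]=f(x)$, where $f$ has the form (1). Least squares on $N=\lceil n^{1/3}\rceil$ features drawn from $\pi$, truncated to $[-B,B]$, has expected squared error at most $C(\sigma,W,B)\,n^{-2/3}\log n$.*

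*Proof.* By [9, Theorem 11.3], truncated least squares over a space of dimension at most $N$ has expected squared error at most $CB^2N(1+\log n)/n$ plus eight times the squared distance from $f$ to that space. Condition on the features and apply Theorem 1 with $\theta=1$. ∎

## 3 Representation and the Limits of Correction

Let $\beta(\sigma,W)$ be the supremum of the exponents $\beta$ for which some constant $C$ satisfies
$$\mathcal E_N(\mathcal F_d(\sigma,W))\le Cd^CN^{-\beta}\quad\text{for all }N,d.\tag{5}$$
This definition permits a polynomial loss in the dimension and arbitrary approximating units.

**Theorem 2.** *Let $\sigma$ be Lipschitz and not affine, and let $W>0$. Then*
$$1+\min\Big(1,\frac\rho W\Big)\le\beta(\sigma,W)\le\min\Big(2,\ 1+1.8\,\frac\rho W\Big).$$
*Furthermore, $\beta(\sigma,W)=2$ if and only if $W\le\rho$.*

In particular, $\beta(\sigma,W)>1$ if and only if $\rho>0$. Infinite differentiability alone does not improve the exponent. The proof, in Appendix B.1, recovers the width of the strip from (5).

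We next ask what exponents above $2$ cost. Let $\mathcal B_d^s$ be the class of functions
$$f(x)=\int\cos(\langle\omega,x\rangle+b)\,d\mu(\omega,b),\qquad\int(1+\|\omega\|^s)\,d|\mu|\le1 .$$
The rate $N^{-(a+1)}$ in [4] is proved for this class, with a value of $s$ that is at least $a(d+1)/2+2$.

**Theorem 3.** *Let $a\ge1$ and $\gamma=(a-1)/(a+1)$. There are constants $c,C,d_0>0$, depending only on $a$, such that whenever $s\ge\max(ad/2,3)$,*
$$\sup_NN^{a+1}\mathcal E_N(\mathcal B_d^s)\le\exp(Cd^\gamma).$$
*Cosine networks attain this bound. If $a>1$ and $d\ge d_0$, then also*
$$\sup_NN^{a+1}\mathcal E_N(\mathcal B_d^s)\ge\exp(cd^\gamma).$$

Thus one correction costs a constant, two cost $\exp(\Theta(d^{1/3}))$, and three cost $\exp(\Theta(d^{1/2}))$. The upper bound spends half of the units on polynomials of low degree and applies Lemma 4 to what remains. The proof is in Appendix B.2.

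Finally, we consider uniform approximation and other activations. For $r>1$, write $f\in\mathcal A_d(r,K)$ if
$$f(x)=f(0)+\sum_{k\ge1}\int_{B_d}\langle v,x\rangle^k\,d\mu_k(v),\qquad|\mu_k|\le Kr^{-k}.$$
By Taylor expansion, this class contains every cosine integral with $\int e^{r\|\omega\|}d|\mu|\le K$. By Cauchy's estimates, it contains $\mathcal F_d(\sigma,W)$ when $rW<\rho$, with $K$ independent of $d$.

**Theorem 4.** *Let $f\in\mathcal A_d(r,K)$ and $N\ge1$.*

1. *Let $\tau$ be any activation that is $C^\infty$ and not a polynomial on some open interval. There is a two-layer $\tau$-network $\hat f$ with at most $N$ units and $\sup_{B_d}|f-\hat f|\le C(r)K/N$.*
2. *This order is optimal at every depth. For $d=N+1$, the function $f_0(x)=\frac1d\sum_j\cos x_j$ lies in $\mathcal A_d(r,e^r)$. Every network that reads its input through $N$ first-layer units has uniform error at least $1/(5(N+1))$ on $f_0$.*
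3. *There are absolute constants $r_0,C$ such that, if $r\ge r_0$, some random two-layer ReLU network with at most $N$ units satisfies $\mathbb E(f(x)-\hat f(x))^2\le CK^2N^{-7/4}$ for every $x\in B_d$.*

Items 1 and 3 first make the Taylor tensors of the error small in Frobenius norm, and then correct once. The proofs are in Appendix B.3.

**Remark 1 (deep targets).** Consider networks of depth $L$ with an entire activation $\sum_jc_jz^j$, such as GELU. Suppose the biases, the Euclidean norms of the first-layer rows and the $\ell^1$ norms of the later rows are at most $B$. All such networks lie in $\mathcal A_d(r,K)$, with $K$ independent of dimension and width.

To see this, argue as in [25]. Expand a function into terms $c\prod_{i\le k}\langle v_i,x\rangle$ with $v_i\in B_d$, and give each term the weight $|c|(er)^k$. Total weight is subadditive and submultiplicative. The activation takes weight $t$ to weight at most $\sum_j|c_j|t^j$, so the output has bounded weight. Finally, with independent uniform signs $\varepsilon_i$,
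$$\prod_{i\le k}\langle v_i,x\rangle=\frac{k^k}{k!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\Big\langle\frac1k\sum_i\varepsilon_iv_i,x\Big\rangle^k\Big],\qquad\frac{k^k}{k!}\le e^k .$$

**Remark 2 (limitations).** Two exponents remain undetermined. For $W>\rho>0$, Theorem 2 gives $\beta-1$ only within a factor $1.8$. For ReLU approximants in Theorem 4, the best exponent of the squared error lies between $7/4$ and $2$. Our constants can be exponential in $W$ or larger, so the results do not cover the scaling $W\asymp\sqrt d$. The outer weights are controlled for the trained network of Theorem 1, but not in Theorems 3 and 4.

## Appendix A: Spherical Harmonics and Ridge Functions

Let $d\ge3$ and $k\ge1$, and give $\mathbb S^{d-1}$ its uniform probability measure. We recall some standard facts [1]. The spherical harmonics of degree $k$ form a space of dimension
$$M_{k,d}=\binom{d+k-2}k+\binom{d+k-3}{k-1}.$$
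Let $t_d$ be one coordinate of a uniform point on $\mathbb S^{d-1}$. Let $P_{k,d}$ be the Gegenbauer polynomial normalized by $P_{k,d}(1)=1$, and put $\ell_k(\phi)=\mathbb E[\phi(t_d)P_{k,d}(t_d)]$. The Funk–Hecke formula states that, for every harmonic $Y$ of degree $k$ and every unit vector $x$,
$$\mathbb E_v\big[Y(v)\phi(\langle v,x\rangle)\big]=\ell_k(\phi)Y(x).\tag{6}$$
For $\phi\in C^k$, Rodrigues' formula gives
$$\ell_k(\phi)=\frac{\mathbb E\,\phi^{(k)}(t_{d+2k})}{d(d+2)\cdots(d+2k-2)}.\tag{7}$$
With $\nu=d/2-1$ and $\xi>0$, we have
$$\ell_k(e^{i\xi\,\cdot})=i^k\Lambda_k(\xi),\qquad\Lambda_k(\xi)=\Gamma(\nu+1)(2/\xi)^\nu J_{\nu+k}(\xi).\tag{8}$$

The next lemma is the counting argument of [15], with the dependence on $d$ made explicit.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$N_{k,d}:=\Big\lfloor\frac{M_{k,d}}{C_0\,d\log(k+1)}\Big\rfloor\ge1 .$$
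*Then some harmonic $Y$ of degree $k$ and norm $1$ has distance at least $1/2$ from $\mathcal R_{N_{k,d}}$ in $L^2(\mathbb S^{d-1})$.*

*Proof.* Write $M=M_{k,d}$ and $N=N_{k,d}$. Let $Y_1,\dots,Y_M$ be an orthonormal basis of the harmonics of degree $k$. By (6), the inner products of any element of $\mathcal R_N$ with this basis have the form
$$\Big(\sum_{j\le N}c_jY_i(v_j)\Big)_{i\le M}.$$
These are $M$ polynomials of degree $k+1$ in $m=N(d+1)$ variables. Since $M\ge m$, Warren's theorem [24], in the form of [8], bounds the number of their sign vectors in $\{-1,0,1\}^M$ by $(8e(k+1)M/m)^m$. This is less than $e^{M/8}$ when $C_0$ is large enough.

By Hoeffding's inequality, a uniform $\varepsilon\in\{\pm1\}^M$ agrees with a given sign vector in more than $3M/4$ places with probability at most $e^{-M/8}$. So some $\varepsilon$ disagrees with each of them in at least $M/4$ places. Take $Y=M^{-1/2}\sum_i\varepsilon_iY_i$. Each disagreement contributes at least $1/M$ to the squared distance. ∎

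## Appendix B: Proof of Main Theorems

### B.1 Proof of Theorem 2

If $\rho>0$, the lower bound on $\beta(\sigma,W)$ follows from Theorem 1. If $\rho=0$, it follows from ordinary sampling, since $|g_{w,b}|\le W\,\mathrm{Lip}(\sigma)$. For the remaining claims, suppose that (5) holds with some $\beta\ge1$.

**Step 1: From rates to harmonic coefficients.** Put $h(b)=\ell_k(\sigma(b+W\,\cdot))$ and let $Y$ be as in Lemma 5. Since $\mathbb E|Y|\le1$, the function $\mathbb E_v[Y(v)g_{Wv,b}]$ belongs to $\mathcal F_d(\sigma,W)$. By (6), it equals $h(b)Y$ on the sphere. Hence $h(b)^2\le4\mathcal E_{N_{k,d}}(\mathcal F_d(\sigma,W))$. Whenever $N_{k,d}\ge1$, it follows that
$$\|h\|_\infty\le C'(dk)^{C'}M_{k,d}^{-\beta/2},\tag{9}$$
where $C'$ does not depend on $k$ or $d$.

**Step 2: Matching the dimension to a frequency.** Fix $\kappa>0$ and $0<y<\kappa+\frac12$. For a large integer $j$, set $d=\lfloor Wj/y\rfloor$ and $k=\lfloor\kappa d\rfloor$. Stirling's formula gives
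$$M_{k,d}=e^{dH(\kappa)+o(d)},\qquad H(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa .$$
We use Debye's formula [7, §§10.19–10.20]. As $p\to\infty$, uniformly for $z$ in compact subsets of $(0,1)$,
$$J_p(pz)=\exp\Big(p\sqrt{1-z^2}+p\log\frac z{1+\sqrt{1-z^2}}+o(p)\Big).$$
For $|\xi-j|\le1$ we have $W\xi=yd+O(1)$ and $\nu+k=(\kappa+\frac12)d+O(1)$. Also, $\Gamma(\nu+1)(2/(W\xi))^\nu=(ey)^{-d/2}e^{o(d)}$. Therefore both $\Lambda_k(W\xi)$ and $\Lambda_{k+1}(W\xi)$ equal $e^{dF(\kappa,y)+o(d)}$, uniformly on this window, where
$$F(\kappa,y)=q-\tfrac12+\kappa\log y-(\kappa+\tfrac12)\log(\kappa+\tfrac12+q),\qquad q=\sqrt{(\kappa+\tfrac12)^2-y^2}.$$

**Step 3: Deconvolution.** The function $h$ is the convolution of $\sigma$ with a compactly supported measure. By (8), its Fourier multiplier is $i^k\Lambda_k(W\xi)$ for $\xi>0$. Consequently
$$u_j=m_j(D)h,\qquad m_j(\xi)=\frac{i\xi\,\chi(\xi-j)}{i^k\Lambda_k(W\xi)} .$$
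The Bessel recurrence gives $\Lambda_k'(\xi)=(k/\xi)\Lambda_k(\xi)-\Lambda_{k+1}(\xi)$. By Step 2,
$$|m_j|+|m_j'|\le e^{-dF(\kappa,y)+o(d)} .$$
The support of $m_j$ has length at most $2$, and $\|\check m_j\|_1\le C(\|m_j\|_2+\|m_j'\|_2)$ by Cauchy–Schwarz and Plancherel. Combining this with (9),
$$\|u_{\pm j}\|_\infty\le\exp\Big(-d\big(\tfrac\beta2H(\kappa)+F(\kappa,y)\big)+o(d)\Big).$$
Since $d=Wj/y+O(1)$, Lemma 1 yields
$$\frac\rho W\ge\frac{\frac\beta2H(\kappa)+F(\kappa,y)}y .\tag{10}$$
This holds for every admissible $\beta\ge1$, and hence for their supremum $\beta(\sigma,W)$.

**Step 4: Choice of parameters.** Take $\kappa=1/3$ and $y=2/3$. Then $q=1/2$ and $F(\kappa,y)=-H(\kappa)/2$, where $H(1/3)=\frac43\log4-\log3>0.749$. So (10) gives
$$\rho/W\ge0.56\,(\beta(\sigma,W)-1),$$
which proves $\beta(\sigma,W)\le1+1.8\rho/W$.

Next take $y=\kappa\to0$. Then $q=\frac12+\kappa+O(\kappa^2)$, and
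$$F(\kappa,\kappa)=\kappa\log\kappa+O(\kappa^2),\qquad H(\kappa)=\kappa-\kappa\log\kappa+O(\kappa^2).$$
If $\beta(\sigma,W)\ge2$, then (10) gives $\rho/W\ge1-O(\kappa)$. Hence $W\le\rho$.

**Step 5: The exponent is at most 2.** Suppose (5) holds with $\beta>2$. By Step 4, $\sigma$ is analytic. It is not a polynomial, because it is Lipschitz and not affine. Fix $k\ge2$ with $k(\beta/2-1)>C'$, and choose $b$ with $\sigma^{(k)}(b)\ne0$.

As $d\to\infty$, (7) gives $h(b)\sim W^k\sigma^{(k)}(b)d^{-k}$. But $M_{k,d}\sim d^k/k!$, so (9) gives $h(b)=O(d^{C'-k\beta/2})=o(d^{-k})$. This is a contradiction. ∎

### B.2 Proof of Theorem 3

**Upper bound.** For $s'\ge s$ we have $\mathcal B_d^{s'}\subset2\mathcal B_d^s$, so assume $s=\max(ad/2,3)$. The case $N=1$ is trivial. Let $n=\lfloor N/2\rfloor\ge1$, and choose $k\ge1$ with
$$\binom{d+k-1}d\le n<\binom{d+k}d .$$

Every polynomial of degree less than $k$ is a uniform limit on $B_d$ of cosine networks with $n$ units. Indeed, substitute $(e^{ihx_l}-1)/(ih)$ for each $x_l$, take the real part, and let $h\to0$. At most $\binom{d+k-1}d$ frequencies occur. It therefore suffices to approximate $Qf$ with $n$ further units, where $Q$ projects $L^2(\zeta)$ onto the orthogonal complement of these polynomials.

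Put $q=\max(k,s)$ and $\delta=(e/q)^s$. The function $f$ is a mean of multiples, by scalars in $[-1,1]$, of the functions
$$g(x)=\frac{\cos(\langle\omega,x\rangle+b)}{1+\|\omega\|^s}.$$
If $\|\omega\|>q/e$, then $|g|\le\delta$. Otherwise, write $\omega=\|\omega\|v$ with $\|v\|=1$ and expand $g$ in powers of $\langle v,x\rangle$. The projection $Q$ removes the degrees below $k$. For $j\ge k$, the modulus of the $j$-th coefficient is at most $1/j!$ if $j\le s$. If $j>s$, then $j\ge q$, and it is at most
$$\frac{(q/e)^{j-s}}{j!}\le\delta\,(q/j)^j\le\delta\,e^{q-j}.$$
By Lemma 2, the functions $Qg$ form a $(2/k!+2\delta,\ \delta)$-flat set. Lemma 4 gives
$$n^{(a+1)/2}\,\mathcal E_{2n}(\mathcal B_d^s)^{1/2}\le\frac{2n^{(a-1)/2}}{k!}+3n^{a/2}\delta .\tag{11}$$

Since $d\le2q$, we have $n\le(e(d+k)/d)^d\le(3eq/d)^d$. Also $\delta\le(e/q)^{ad/2}$. Hence
$$n^{a/2}\delta\le(3e^2/d)^{ad/2}\le C(a).$$
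If $k>s$, then $1/k!\le(e/k)^k\le\delta$, so the first term of (11) is bounded in the same way. If $k\le s$, then $d+k\le(a+3)d$. Using $n\le(d+k)^k/k!$,
$$\frac{n^{(a-1)/2}}{k!}\le\Big(\frac{(d+k)^{\gamma k}}{k!}\Big)^{(a+1)/2}\le\exp\Big(\frac{a+1}2\big((a+3)d\big)^\gamma\Big).$$
Since $2n\le N\le3n$, the upper bound follows.

**Lower bound.** Let $a>1$ and $k=\lfloor c_1d^\gamma\rfloor$, where $c_1=c_1(a)$ is small. For large $d$ we have $k\le d$, $M_{k,d}\ge(d/2k)^k$ and $N_{k,d}\ge M_{k,d}/d^2\ge1$.

Let $\phi(t)=\cos(t-k\pi/2)$ and let $Y$ be as in Lemma 5. The function $\frac12\mathbb E_v[Y(v)\phi(\langle v,x\rangle)]$ lies in $\mathcal B_d^s$. On $[-1,1]$ we have $\phi^{(k)}(t)=\cos t\ge1/2$, so (7) gives $\ell_k(\phi)\ge\frac12(3d)^{-k}$. With $N=N_{k,d}$, (6) and Lemma 5 give
$$N^{a+1}\mathcal E_N(\mathcal B_d^s)\ge\frac1{64\,d^{2(a+1)}}\Big(\frac{d^{a-1}}{9(2k)^{a+1}}\Big)^k .$$
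Choose $c_1$ so that $9(2c_1)^{a+1}\le1/e$. The right side is then at least $e^k/(64d^{2(a+1)})$, which exceeds $\exp(cd^\gamma)$ for large $d$. ∎

### B.3 Proof of Theorem 4

By scaling, assume $K=1$. We identify a homogeneous polynomial of degree $k$ with its symmetric tensor $R$, so that $R(x)=\langle R,x^{\otimes k}\rangle$.

**1.** We claim that if $|\mu|\le1$, then $\int\langle v,x\rangle^kd\mu(v)$ is uniformly within $1/n$ of a combination of $2n$ ridge monomials $\langle v,x\rangle^k$.

Sampling gives $n$ monomials whose error tensor satisfies $\|R\|_F^2\le1/n$. We correct it by the greedy step of [5]. If some unit vector $x$ has $|R(x)|>1/n$, replace $R$ by $R-R(x)x^{\otimes k}$. This lowers $\|R\|_F^2$ by more than $1/n^2$, so it happens fewer than $n$ times. The claim follows.

Choose $c=c(r)>0$ with $2c\sum_k(k+1)r^{-k/2}\le1$. Apply the claim in degree $k$ with $n_k=\lfloor cNr^{-k/2}\rfloor$, and drop that degree if $n_k=0$. The total error is at most
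$$\sum_{k\ge1}\frac{r^{-k}}{\max(n_k,1)}\le\frac2{cN}\sum_{k\ge1}r^{-k/2}.$$

It remains to replace monomials by units, as in [17]. For each $k$, choose $b$ in the given interval with $\tau^{(k)}(b)\ne0$. As $h\to0$,
$$\frac1{h^k\tau^{(k)}(b)}\sum_{i=0}^k(-1)^{k-i}\binom ki\tau(b+iht)\longrightarrow t^k$$
uniformly on $[-1,1]$. So each monomial costs $k+1$ units, with arbitrarily small additional error. The total number of units is at most $\sum_k2n_k(k+1)\le N$.

**2.** Taylor expansion gives $|\mu_k|\le1/k!\le e^rr^{-k}$ for $f_0$. Since $d>N$, some unit vector $u$ is orthogonal to all first-layer weights. The network takes the same value at $0$ and at $u$. But $1-\cos t\ge\frac{11}{24}t^2$ on $[-1,1]$, so $f_0(0)-f_0(u)\ge11/(24d)$. The error at one of the two points is at least $1/(5d)$.

**3.** We may assume that $N$ is large, since the constant $f(0)$ handles bounded $N$. The affine part of $f$ costs two ReLUs, so assume that it vanishes. The construction has three stages.

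*Sampling ridge functions.* Draw $k\ge2$ with probability $2^{1-k}$, and then draw $v$ from the normalized variation of $\mu_k$. Put $\phi(t)=\pm2^{k-1}|\mu_k|t^k$, with the sign of $\mu_k$ at $v$. Then $f(x)=\mathbb E\phi(\langle v,x\rangle)$. If $r\ge4$, then $|\phi''|\le C$ on $[-1,1]$.

Take $J$ independent copies $(\phi_j,v_j)$. Let $R_k$ be the degree $k$ tensor of the remainder $f-\frac1J\sum_j\phi_j(\langle v_j,\cdot\rangle)$. A variance computation gives
$$\mathbb E\|R_k\|_F^2\le2^kr^{-2k}/J.\tag{12}$$

*Replacing each ridge function by ReLUs.* Split $[-1,1]$ into $m$ cells of length $h=2/m$. For $b=b_i+\vartheta h$ in the cell $[b_i,b_i+h]$, put
$$e_b(t)=(t-b)_+-(1-\vartheta)(t-b_i)_+-\vartheta(t-b_i-h)_+ .$$
This function vanishes outside the cell and satisfies $|e_b|\le h/4$. By Taylor's formula, on $[-1,1]$ the function $\phi$ is the sum of a constant, a combination of ReLUs with knots on the grid, and $\int_{-1}^1\phi''(b)e_b(t)\,db$.

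In each cell, replace this integral by $h\phi''(b)e_b(t)$ at one uniformly random point $b$. The result is an unbiased estimator of $\phi$ with at most $2m+1$ ReLUs and error at most $C/m^2$. Do this independently for each $\phi_j$. The average of the $J$ estimators has conditional variance at most $C/(Jm^4)$ at every $x$.

*Correcting the remainder.* Let $g\sim\mathcal N(0,I_d)$, and let $H_k(g)$ be the Hermite (Wick) polynomial with tensor $R_k$. The standard identities and hypercontractivity [10] give
$$\mathbb E\big[H_k(g)\langle g,x\rangle^k\big]=k!\,R_k(x),\qquad\|H_k\|_{L^4}\le3^{k/2}\sqrt{k!}\,\|R_k\|_F .$$
Let $b$ be an independent exponential variable with mean $1$, and put
$$\psi_k(t)=e^b\frac{b^{k-2}}{(k-2)!}\big[(t-b)_++(-1)^k(-t-b)_+\big].$$
Then $\mathbb E_b\psi_k(t)=t^k/k!$ and $|\psi_k(t)|\le e^{|t|}|t|^{k-1}/(k-2)!$. The variable $\langle g,x\rangle$ is a centered Gaussian with variance at most $1$, so $\|\psi_k(\langle g,x\rangle)\|_{L^4}\le C^k/\sqrt{k!}$.

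Now set
$$Z(x)=\sum_{k\ge2}H_k(g)\,\psi_k(\langle g,x\rangle).$$
This is a combination of the two ReLUs $(\pm\langle g,x\rangle-b)_+$, and the series for its coefficients converge almost surely. Given the first stage, $Z(x)$ is an unbiased estimator of the remainder. By Hölder's inequality, its $L^2$ norm is at most $\sum_kC_1^k\|R_k\|_F$ for an absolute constant $C_1$. By (12) and Minkowski's inequality, $\mathbb EZ(x)^2\le C/J$ once $r\ge r_0$.

Let $\hat f$ be the sum of the average from the second stage and the average of $n$ conditionally independent copies of $Z$. Including the affine part, it has at most $J(2m+1)+2n+2$ units, and
$$\mathbb E\big(f(x)-\hat f(x)\big)^2\le C\Big(\frac1{Jm^4}+\frac1{Jn}\Big).$$
Taking $m=\lfloor N^{1/4}\rfloor$, $J=\lfloor N^{3/4}/6\rfloor$ and $n=\lfloor N/5\rfloor$ proves the claim. ∎
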